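# How Representative Can Residuals-on-Residuals Regression Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals-on-residuals regression (RORR) generally misses the Average Causal Derivative (ACD) of a continuous treatment, and the usual remedies divide by a propensity. We determine how far this trade-off can be avoided. We consider unconfounded treatments with bounded conditional densities on an interval, and Lipschitz dose-response functions that vary freely with the covariates. Among estimands that, like RORR, are quadratic in the conditional distribution of the data, exactly one always averages causal slopes with total weight one in every covariate stratum. It is the mean slope of the chord between two independent doses. Its Riesz representer is a Hilbert transform of the treatment density and contains no inverse weights. When the causal derivative has bounded variation, chord estimands of degree $m$ come within order $m^{-2}$ of the ACD, and no estimand of that degree does better in the worst case. For bounded outcomes, each chord estimand has an efficient root-$N$ estimator that requires no positivity, provided two nuisances converge faster than $N^{-1/4}$ in $L^2$. Lastly, for $N$ independent units in strata of size $m$, with uniform bounds on the outcome, the density, the derivative and its variation, the minimax error for the ACD itself is of exact order $N^{-1/4}+[m\min\{m,\log(e+N/m^4)\}]^{-1}$.

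## 1 Introduction

Double Machine Learning (DML) [5] estimates the effect of a treatment $T$ on an outcome $Y$ after flexible adjustment for covariates $X$. Its best-known form is the residuals-on-residuals regression (RORR) [18], whose probability limit is

$$\tilde\theta=\frac{E[\operatorname{Cov}(T,Y\mid X)]}{E[\operatorname{Var}(T\mid X)]}.$$

When effects are heterogeneous, $\tilde\theta$ is not the average effect in the sampled population [1,2,23]. Lal and Chou [13] split its bias for the Average Causal Derivative (ACD) into two parts. RORR weights covariate strata by their treatment variance, and it evaluates the dose-response slope at shifted doses. They therefore replace RORR with a coarsened inverse propensity estimator, which they prove consistent under additivity, positivity and a smooth treatment density.

This replacement gives up a main attraction of RORR, which never divides by a quantity estimated stratum by stratum. The root-$N$ theory of the ACD relies on the derivative of the log treatment density [10,12,16]. Hines et al. [9] avoid that derivative by averaging stratum-level least-squares slopes, but their estimand divides by the conditional variance and retains the second bias. We ask how representative an estimand can be with no such division. For continuous treatments with bounded densities on $[0,1]$, we give four answers.

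1. RORR compares pairs of units within a stratum. Exactly one pairwise estimand averages slopes with total weight one for all bounded densities and Lipschitz dose-response functions. It equals the ACD whenever the dose-response functions are quadratic (Theorem 1).
2. If the derivative has bounded variation, comparisons of $m$ units approximate the ACD to order $m^{-2}$, whatever the density. This order is optimal (Theorem 2).
3. With bounded outcomes and $L^2$ nuisance errors of order $o_p(N^{-1/4})$, our estimands can be estimated efficiently by DML without positivity (Theorem 3).
4. With equal-sized strata of independent units, and uniform bounds on the outcome, density, derivative and its variation, the same construction attains the minimax rate for the ACD at every stratum size (Theorem 4).

Regression is a classical weighted average of pairwise slopes [23], and unweighted slopes between two periods appear in [4,8]. To our knowledge, the uniqueness result and the link to the Hilbert transform are new. For binary treatments, Lee and Weidner [14] build bounds from comparisons among a limited number of units, and Zeng et al. [24] obtain minimax rates up to logarithms with many strata. Related panel results cover discrete regressors [7], units whose treatment does not change [11], and parametric outcome models [3]. The nonseparable analysis in [6] leaves the asymptotic theory of average partial effects for future work. Our lower bounds use moment matching [15,22] and the sign-coupled perturbations of [17].

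## 2 Residuals-on-Residuals Regression with Equal Weights

Let $T\in[0,1]$ have a bounded conditional density $p(t\mid x)$, which may be discontinuous and may vanish. Let $\mu(t,x)=E[Y(t)\mid X=x]$ be Lipschitz in $t$. We assume unconfoundedness, so that $\mu(T,X)=E[Y\mid T,X]$. The additive model of [13] is the special case $\mu(t,x)=f(t)+g(x)$.

We call a value of $X$ a *stratum*, although $X$ need not be discrete until Section 5. Within a stratum we suppress $x$, let $F$ be the distribution function of $p$, and write

$$q=\mu p,\qquad z=(p,q),\qquad \mu[t,s]=\frac{\mu(t)-\mu(s)}{t-s},\qquad \psi(z)=\int_0^1\mu'(t)p(t)\,dt .$$

The ACD is $E[\psi(z_X)]$. Norms and inner products are those of $L^2[0,1]$, and the constant $C$ may change from line to line. We use the Hilbert transform

$$Hp(t)=\mathrm{p.v.}\!\int_0^1\frac{p(s)}{t-s}\,ds .$$

This operator is antisymmetric and has norm at most $\pi$. Its truncations $H_\ell$ to $|t-s|>\ell$ are bounded uniformly in $\ell$, and $H_\ell p\to Hp$ in $L^2$ as $\ell\to0$ [19, Ch. II].

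### 2.1 Comparisons of Two Units

Let $T'$ be a second dose, drawn independently from the same stratum as $T$. Then

$$\tilde\theta=\frac{E[(T-T')^2\,\mu[T,T']]}{E[(T-T')^2]}.$$

To study alternatives, consider estimands $E[\Theta(z_X)]$ built from a stratum-level *summary* $\Theta$.

**Definition 1.** A summary has *order $m$* if $\Theta(z)=\Lambda(z,\dots,z)$ for an $m$-linear form $\Lambda$ on pairs of bounded functions. It is *unit-weighted* if $a\le\Theta(z)\le b$ whenever $p$ is a bounded density and $\mu$ is Lipschitz with $a\le\mu'\le b$.

We do not assume that $\Lambda$ is continuous. Because $\int p=1$, order $m$ includes all lower orders. If $Y$ is binary, the mean of any bounded statistic of $m$ units from a stratum has order $m$. Any sum of conditional covariances between fixed bounded transformations $a(T)Y$ and $b(T)$ has order two, so this case covers RORR and its variants with transformed treatments. RORR is not unit-weighted, since it gives a stratum total weight $\operatorname{Var}(T\mid X)/E[\operatorname{Var}(T\mid X)]$.

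**Theorem 1.** *The only unit-weighted summary of order two is the chord slope*

$$\Theta_2(z)=\iint\mu[t,s]\,p(t)p(s)\,ds\,dt=2\langle q,Hp\rangle. \tag{1}$$

*It equals $\psi(z)$ whenever $\mu$ is quadratic.*

*Proof.* Restricted to $|t-s|>\ell$, the double integral equals $2\langle q,H_\ell p\rangle$. Letting $\ell\to0$ proves (1), so $\Theta_2$ has order two. It is unit-weighted because it averages chord slopes. For quadratic $\mu$ we have $\mu[t,s]=\{\mu'(t)+\mu'(s)\}/2$, which gives the last claim.

For uniqueness, let $\Theta(z)=\Lambda(z,z)$ be unit-weighted, and take $\Lambda$ symmetric. Then

$$\Lambda(z,\tilde z)=2\Theta\!\left(\tfrac{z+\tilde z}{2}\right)-\tfrac12\Theta(z)-\tfrac12\Theta(\tilde z). \tag{2}$$

Fix $z$, and let $L>0$ be a Lipschitz constant for $\mu$. Partition $[0,1]$ into bins $S_k$ of length $\ell$, with midpoints $\bar t_k$ and probabilities $\pi_k$, and discard the bins with $\pi_k=0$. Let $p_k$ be the density of $T$ given $T\in S_k$, and put $z_k=(p_k,\mu p_k)$. Then

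$$\Theta(z)=\sum_{k,l}\pi_k\pi_l\,\Lambda(z_k,z_l).$$

By (2), $|\Lambda(z_k,z_l)|\le3L$ for all $k$ and $l$.

Suppose that $|k-l|\ge2$, so the two bins are at distance $d=(|k-l|-1)\ell$. Let $\lambda$ be the line that agrees with $\mu$ at $\bar t_k$ and $\bar t_l$, and let $b$ be its slope. On both bins, $|\mu-\lambda|\le\eta:=2L\ell$. The functions

$$p_k^\pm=\tfrac12p_k\{1\pm(\mu-\lambda)/\eta\}$$

are nonnegative, and

$$z_k=\big(p_k^+,(\lambda+\eta)p_k^+\big)+\big(p_k^-,(\lambda-\eta)p_k^-\big).$$

Thus $z_k$ is a convex combination of strata supported on $S_k$ whose dose-response functions are the lines $\lambda\pm\eta$. The same holds for $z_l$.

Take one such component from each bin. Each has summary $b$. Their equal mixture has a piecewise linear dose-response function whose slopes lie within $2\eta/d$ of $b$. By (2) and bilinearity,

$$|\Lambda(z_k,z_l)-b|\le4\eta/d .$$

We also have $|\mu[t,s]-b|\le2\eta/d$ for $t\in S_k$ and $s\in S_l$. Hence, for all $k$ and $l$, the number $\Lambda(z_k,z_l)$ is within $36L/(1+|k-l|)$ of the mean of $\mu[t,s]$ under $p_k\otimes p_l$. Since $\pi_l\le\ell\sup p$, summing gives

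$$|\Theta(z)-\Theta_2(z)|=O(\ell\log(1/\ell)).$$

Now let $\ell\to0$. ∎

The chord slope has no variance-weighting bias. Each of its comparisons starts at a unit's own dose and ends at another dose received in the same stratum. Its remaining bias comes only from the non-quadratic part of $\mu$.

### 2.2 Comparisons of $m$ Units

With more units, we can favor chords between doses of similar rank. Call a polynomial $\kappa$ a *kernel* if $\kappa\ge0$ on $[0,1]$ and $\int_0^1(1-v)\kappa(v)\,dv=1$. Define

$$\Theta_\kappa(z)=\iint_{t<s}\mu[t,s]\,\kappa\big(F(s)-F(t)\big)\,p(t)p(s)\,ds\,dt. \tag{3}$$

Changing variables to ranks shows that the weights integrate to one, so $\Theta_\kappa$ is unit-weighted. The kernel $\kappa\equiv2$ gives the chord slope.

Write $P(s,t)$ for the integral of $p$ between $s$ and $t$, and put $\kappa_0=\kappa-\kappa(0)$. The argument for (1) gives

$$\Theta_\kappa(z)=\kappa(0)\langle q,Hp\rangle+\iint q(t)p(s)\,\frac{\kappa_0(P(s,t))}{t-s}\,ds\,dt. \tag{4}$$

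The last integrand is bounded, because $P(s,t)\le|t-s|\sup p$. Hence $\Theta_\kappa$ has order $m$ when $\kappa$ has degree at most $m-2$.

Our lower bounds use only well-behaved strata with diminishing returns. Let $\mathcal C_0$ be the class of strata with binary outcomes, $p\le2$, $0\le\mu'\le1$ and $-1\le\mu''\le0$.

**Theorem 2.** *Let $m\ge2$.*

*(a) There is a kernel of degree at most $m-2$ such that*

$$|\Theta_\kappa(z)-\psi(z)|\le128\,V/m^2$$

*for every bounded density $p$ and every $\mu$ whose derivative has total variation at most $V$.*

*(b) Every summary $\Theta$ of order $m$, unit-weighted or not, satisfies $\sup_{\mathcal C_0}|\Theta-\psi|\ge c/m^2$, where $c>0$ is an absolute constant.*

For concave $\mu$, we may take $V=\mu'(0)-\mu'(1)$. If $\mu'$ is Lipschitz, as in [13], we may take $V$ to be its Lipschitz constant. The proof rests on three lemmas, which we use again in Section 5.

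**Lemma 1.** *If $\mu'$ has total variation at most $V$, then $|\Theta_\kappa-\psi|\le V\delta(\kappa)$, where $\delta(\kappa)=\int_0^1v(1-v)\kappa(v)\,dv$.*

*Proof.* Up to an affine function, $\mu(t)=\int(t-a)_+\,d\nu(a)$ for a signed measure $\nu$ of total variation at most $V$. Both summaries are linear in $\mu$ and agree on affine functions. It therefore suffices to treat $\mu(t)=(t-a)_+$.

In this case $\psi=y:=1-F(a)$, and $\mathbf 1(t>a)\le\mu[t,s]\le\mathbf 1(s>a)$ for $t<s$. Integrating over pairs at rank distance $v$ gives

$$\int(y-v)_+\,\kappa(v)\,dv\ \le\ \Theta_\kappa\ \le\ \int\min(y,1-v)\,\kappa(v)\,dv .$$

For $v,y\in[0,1]$, checking the two cases of each bound shows that

$$(1-v)y-v(1-v)\le(y-v)_+,\qquad \min(y,1-v)\le(1-v)y+v(1-v). \tag{5}$$

The result follows because $\int(1-v)y\,\kappa(v)\,dv=y$. ∎

For a kernel of degree at most $m-2$, define its *lag weights* $w_1,\dots,w_{m-1}$ by

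$$\kappa(v)=m(m-1)\sum_{r=1}^{m-1}w_r\binom{m-2}{r-1}v^{r-1}(1-v)^{m-1-r}. \tag{6}$$

**Lemma 2.** *There is an absolute constant $C_0\ge e$ with the following property. For all integers $m\ge8$ and $1\le n\le m/4$, some kernel of degree $m-2$ satisfies*

$$\delta(\kappa)\le\frac{16}{nm},\qquad w_1=w_2=0,\qquad\sum_r|w_r|\le\frac{C_0^n}{m}.$$

*Proof.* Put $b=m-2n-1$ and $A=n+b+3$. Then $b-1\ge m/4$, $A\ge3m/4$ and $A+n\le2m$. Let $(A)_j$ denote the rising factorial. The Jacobi polynomial

$$R(v)=\sum_{j=0}^n\binom nj\frac{(A)_j}{(3)_j}(-v)^j=\prod_{i=1}^n\Big(1-\frac v{v_i}\Big)$$

is orthogonal to all polynomials of lower degree under the weight $v^2(1-v)^b$ on $[0,1]$. Its zeros satisfy $0<v_1<\dots<v_n<1$ [20, Chs. III–IV]. Set

$$Q(v)=\frac{R(v)}{1-v/v_1},\qquad Z=\int_0^1v^2(1-v)^bQ^2\,dv,\qquad\kappa(v)=\frac{v^2(1-v)^{b-1}Q(v)^2}{Z}.$$

This is a kernel of degree $m-2$, and the factor $v^2$ gives $w_1=w_2=0$. Orthogonality of $R$ and $Q$ says exactly that $\delta(\kappa)=v_1$.

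We bound $v_1$ by the Euler–Rayleigh method. The coefficients of $v$ and $v^2$ in $R$ give

$$\sum_i\frac1{v_i}=\frac{nA}3,\qquad\sum_i\frac1{v_i^2}=\frac{nA}3\left\{\frac{nA}3-\frac{(n-1)(A+1)}4\right\}\ge\frac{nA}{3}\cdot\frac{nA}{12}.$$

Since $\sum_iv_i^{-2}\le v_1^{-1}\sum_iv_i^{-1}$, we obtain $v_1\le12/(nA)\le16/(nm)$.

It remains to bound the lag weights. Write each factor of $Q$ as $(1-v)-(v_i^{-1}-1)v$ and expand $\kappa$ in the basis of (6). Replacing each $w_r$ by $|w_r|$ yields a polynomial that is at most $Z^{-1}v^2(1-v)^{b-1}R(-v)^2$ on $[0,1]$. Each basis function in (6), including its binomial coefficient, integrates to $1/(m-1)$. Therefore

$$m\sum_r|w_r|\le Z^{-1}\int_0^1v^2(1-v)^{b-1}R(-v)^2\,dv.$$

For $j\le n$,

$$\frac{(A)_j\,v^j}{(3)_j}\le\frac{(2mv)^j}{j!}\le32^je^{mv/16},$$

so $R(-v)\le33^ne^{mv/16}$. Because $(1-v)^{b-1}\le e^{-mv/4}$, the integral is at most $1024\cdot33^{2n}m^{-3}$.

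For $v\le1/(2nm)$, both $Q(v)\ge1-vnA/3$ and $(1-v)^b$ are at least $1/2$. Thus $Z\ge(2nm)^{-3}/24$. Combining these bounds gives $m\sum_r|w_r|\le Cn^333^{2n}\le C_0^n$. ∎

**Lemma 3.** *There are absolute constants $\gamma,C>0$ such that, for all integers $k,M\ge1$, there are priors $\Pi_+$ and $\Pi_-$ on $\mathcal C_0$ with these properties.*

*(i) $E_+\psi-E_-\psi\ge\gamma/(Mk^2)$ and $\operatorname{Var}_\pm\psi\le C/M^3$.*

*(ii) Draw a stratum from $\Pi_\pm$ and then $m$ independent units from that stratum. The Kullback–Leibler divergence between the two resulting laws is at most*

$$C\,m\,M^{-4}\Pr\{\mathrm{Bin}(m-1,1/M)\ge k\}.$$

*(iii) If $M=1$, then $E_+\Theta=E_-\Theta$ for every summary of order $k$.*

*Proof.* By Markov's inequality for polynomials, $|W'(0)|\le2k^2\max_{[0,1]}|W|$ when $W$ has degree at most $k$. The function $\tau$ is therefore at uniform distance at least $1/(2k^2)$ from the span of $\tau^2,\dots,\tau^k$ on $[0,1]$. The Hahn–Banach and Riesz theorems then supply a signed measure of total variation one that annihilates this span and integrates $\tau$ to at least $1/(2k^2)$. Equivalently, there is a random pair $(\tau,\sigma)\in[0,1]\times\{-1,1\}$ with

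$$E[\sigma\tau]\ge\frac1{2k^2},\qquad E[\sigma\tau^j]=0\quad(2\le j\le k).$$

Let $\xi$ be an independent uniform sign. For every polynomial $G$ of degree at most $k$,

$$E\,G(\tau,\tau\xi,\sigma\tau\xi)=E\,G(\tau,\tau\xi,-\sigma\tau\xi). \tag{7}$$

Indeed, a monomial that is odd in the third argument equals $\sigma\tau^j\xi^l$ with $1\le l\le j\le k$. Its mean vanishes if $l$ is odd. If $l$ is even, then $j\ge2$ and its mean again vanishes.

Let $\omega(u)=\frac12\cos4\pi u$ and $\zeta=-\chi\omega'$, where $\chi\ge0$ is a nonzero smooth function with compact support in $(0,1/2)$. Scale $\chi$ so that the functions $\zeta/(1\pm\omega)$ and their first two derivatives are bounded by $1/8$. Let $\mu_0(t)=\frac14+\frac t2-\frac{t^2}8$.

Divide $[0,1]$ into $M$ equal cells, and draw an independent copy of $(\tau,\sigma,\xi)$ for each. With $u\in[0,1]$ the relative position of $t$ in its cell, define $\Pi_\pm$ by

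$$p(t)=\begin{cases}\tau\{1+\xi\omega(u)\},&u\le1/2,\\2-\tau,&u>1/2,\end{cases}\qquad\quad\mu(t)=\mu_0(t)\pm\frac{\sigma\xi}{M^2}\,\frac{\zeta(u)}{1+\xi\omega(u)}.$$

These strata lie in $\mathcal C_0$ and have $1/8\le\mu\le3/4$. Every cell has probability $1/M$. Moreover,

$$q=\mu_0p\pm M^{-2}\sigma\tau\xi\,\zeta(u),$$

so on each cell $z$ is an affine function of $(\tau,\tau\xi,\pm\sigma\tau\xi)$. Part (iii) now follows from (7).

For (i), integration by parts shows that the perturbation in one cell contributes $\pm M^{-2}\sigma\tau\gamma_\xi$ to $\psi$, where

$$\gamma_\xi=\int\frac{\chi\,\omega'^2}{1+\xi\omega}\,du>0.$$

Summing over cells gives the gap, with $\gamma=(\gamma_1+\gamma_{-1})/2$. The contributions of the cells to $\psi$ are independent, and each is a constant plus $O(M^{-2})$. This gives the variance bound.

For (ii), condition on the cell of each unit. These labels are independent of the prior draws, and given the labels, the data in different cells are independent. If a cell contains $h\le k$ units, their joint density is a polynomial of degree at most $k$ in $(\tau,\tau\xi,\pm\sigma\tau\xi)$. By (7), this cell contributes no divergence. If $h>k$, convexity bounds its contribution by $ChM^{-4}$, since the two Bernoulli means differ by $O(M^{-2})$. Lastly,

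$$M\,E[h\mathbf 1(h>k)]=m\Pr\{\mathrm{Bin}(m-1,1/M)\ge k\}.\qquad∎$$

*Proof of Theorem 2.* For (a) with $m\ge8$, apply Lemmas 1 and 2 with $n=\lfloor m/4\rfloor\ge m/8$. For $m<8$, use $\kappa\equiv2$, which has $\delta(\kappa)=1/3$. For (b), take $M=1$ and $k=m$ in Lemma 3. Then $E_+[\psi-\Theta]-E_-[\psi-\Theta]\ge\gamma/m^2$, so we may take $c=\gamma/2$. ∎

The same choice of $M$ and $k$ makes the divergence in Lemma 3(ii) zero. Two populations can therefore have identical distributions for groups of $m$ comparable units while their ACDs differ by $\gamma/m^2$.

## 3 Numerical Example

Consider two equally likely strata. The first has the right-skewed density $5(1-t)^4$, and the second has the uniform density. The treatment variances are $5/252$ and $21/252$. Both strata share one dose-response function with diminishing returns, either $1-(1-t)^2$ or $1-(1-t)^3$.

All of the estimands follow from the moments $E[(1-T)^j\mid X]$, which equal $5/(5+j)$ and $1/(1+j)$ in the two strata. For the quadratic function, the stratum-level RORR slopes are $3/2$ and $1$, while the stratum-level ACDs are $5/3$ and $1$. For the cubic function, the slopes are $7/4$ and $9/10$, and the ACDs are $15/7$ and $1$. In the cubic case, the chord slope falls short of the ACD by $E[\operatorname{Var}(T\mid X)]$.

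| Dose-response | RORR | Mean of stratum RORRs | Chord slope | ACD |
|---|---|---|---|---|
| $1-(1-t)^2$ | 1.096 | 1.250 | 1.333 | 1.333 |
| $1-(1-t)^3$ | 1.063 | 1.325 | 1.520 | 1.571 |

*Table 1. Population values of four estimands.*

**Practical guidance.** Averaging the stratum-level slopes removes only the weighting bias. For quadratic $\mu$, the bias that remains in a stratum is $\mu''/2$ times the ratio of the third to the second central moment of the dose. The chord slope removes this bias as well. The first density here violates positivity, and both densities violate the boundary condition in [16]. Neither violation affects the estimator below.

## 4 Double Machine Learning Without Inverse Weights

Fix a kernel $\kappa$ and let $\theta_\kappa=E[\Theta_\kappa(z_X)]$. We use (4) as the definition of $\Theta_\kappa$, which makes sense even when $\mu$ is not Lipschitz. Let

$$I_u(s,t)=\frac{\mathbf 1(u\text{ lies between }s\text{ and }t)}{t-s}.$$

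For a stratum $z$, define

$$\alpha(t)=\mathrm{p.v.}\!\int\kappa(P(s,t))\frac{p(s)}{t-s}\,ds,$$

$$\beta(u)=\mathrm{p.v.}\!\int\kappa(P(u,t))\frac{q(t)}{t-u}\,dt+\iint\kappa'(P(s,t))\,q(t)p(s)\,I_u(s,t)\,ds\,dt .$$

Then $\Theta_\kappa(z)=\langle q,\alpha\rangle$, so $\alpha$ is the Riesz representer. For an observation $O=(Y,T,X)$, let

$$\varphi(O;z)=Y\alpha(T)+\beta(T)-\langle p,\beta\rangle,$$

where all functions belong to stratum $X$.

Given estimates $\hat z=(\hat p,\hat q)$ from an independent training sample, our estimator is

$$\hat\theta_\kappa=\frac1N\sum_{i=1}^N\varphi(O_i;\hat z).$$

We measure the nuisance errors by $\varepsilon_p^2=E\|\hat p_X-p_X\|^2$ and $\varepsilon_q^2=E\|\hat q_X-q_X\|^2$. Expectations in this section condition on the training sample.

**Theorem 3.** *Let $O_1,\dots,O_N$ be i.i.d. with $Y\in[0,1]$ and $p\le B$. Suppose that each $\hat p(\cdot\mid x)$ is a density and that $0\le\hat q\le\hat p\le B$. Then*

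$$\hat\theta_\kappa-\theta_\kappa=\frac1N\sum_{i=1}^N\{\varphi(O_i;z)-\theta_\kappa\}+R_N,$$

*where $\operatorname{Var}\varphi(O;z)\le C$ and*

$$(ER_N^2)^{1/2}\le C\{\varepsilon_p(\varepsilon_p+\varepsilon_q)+N^{-1/2}(\varepsilon_p+\varepsilon_q)\}.$$

*The constant depends only on $B$ and $\kappa$. For $\kappa\equiv2$, the first term in braces can be replaced by $\varepsilon_p\varepsilon_q$.*

*In particular, if $\varepsilon_p+\varepsilon_q=o_p(N^{-1/4})$, then $\sqrt N(\hat\theta_\kappa-\theta_\kappa)$ is asymptotically centered normal with variance $\operatorname{Var}\varphi(O;z)$. This variance is the efficiency bound in the model of all laws with $Y\in[0,1]$ and a bounded conditional treatment density.*

*Proof.* Direct integration gives

$$\int|I_u(s,t)|\,du=1,\qquad\iint|I_u(s,t)|\,ds\,dt\le2\log2. \tag{8}$$

For $g\in L^2$, put $\bar g(s,t)=\int g(u)I_u(s,t)\,du$. Jensen's inequality and (8) imply that

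$$\iint\bar g^2\,ds\,dt\le2\log2\,\|g\|^2. \tag{9}$$

We first bound the bias. Fix a stratum, and let $g=p-\hat p$ and $h=q-\hat q$. Then

$$E[\varphi(O;\hat z)\mid X]=\Theta_\kappa(\hat z)+\langle h,\hat\alpha\rangle+\langle g,\hat\beta\rangle. \tag{10}$$

Consider the segment $z_r=\hat z+r(g,h)$ for $0\le r\le1$. Along it, the derivative of $P(s,t)$ is $(t-s)\bar g(s,t)$, and $|\kappa_0(P(s,t))/(t-s)|\le C$. Differentiating (4) shows that (10) is the first-order Taylor approximation to $\Theta_\kappa(z_1)$ at $r=0$.

The first term of (4) is bilinear, and its Taylor remainder is $\kappa(0)\langle h,Hg\rangle$. For the second term, the second derivative of the integrand in $r$ is bounded in absolute value by

$$C\{|h(t)|+|g(s)|+|\bar g(s,t)|\}\{|g(s)|+|\bar g(s,t)|\}.$$

By (9) and the Cauchy–Schwarz inequality,

$$\big|E[\varphi(O;\hat z)\mid X]-\Theta_\kappa(z)\big|\le C\|g\|(\|g\|+\|h\|). \tag{11}$$

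For $\kappa\equiv2$ the second term of (4) is absent, and the bound is $2\pi\|g\|\|h\|$. Averaging over $X$ gives the bias term in the theorem.

Next we show that

$$\|\alpha\|+\|\beta\|\le C,\qquad\|\hat\alpha-\alpha\|+\|\hat\beta-\beta\|\le C(\|g\|+\|h\|). \tag{12}$$

In each principal-value integral, split $\kappa=\kappa(0)+\kappa_0$. The constant part is a Hilbert transform, which is bounded on $L^2$. In the other part the integrand is bounded. When $z$ is replaced by $\hat z$, it changes by at most $C(|g|+|h|+|\bar g|)$, so (9) applies.

The double integral in $\beta$ is bounded by (8). It changes by at most

$$C\iint\{|h(t)|+|g(s)|+\|g\|\}\,|I_u(s,t)|\,ds\,dt .$$

Apply the Cauchy–Schwarz inequality with the second part of (8), and then integrate over $u$ with the first part. This proves (12).

Because $p\le B$ and $|Y|\le1$, it follows from (12) that

$$E\varphi(O;z)^2\le C,\qquad E\{\varphi(O;\hat z)-\varphi(O;z)\}^2\le C(\varepsilon_p+\varepsilon_q)^2.$$

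Together with (11), this bounds $R_N$. The central limit theorem then gives asymptotic normality.

For efficiency, multiply the law of $O$ by $1+rS(O)$, where $S$ is bounded and has mean zero. This changes $(p,q)$ by $O(r)$ uniformly. Apply (11) with the original nuisances in the role of $\hat z$. It shows that the perturbed estimand is

$$\theta_\kappa+rE[\varphi(O;z)S(O)]+O(r^2).$$

Such scores are dense among square-integrable functions with mean zero, so $\varphi(O;z)-\theta_\kappa$ is the efficient influence function. ∎

For the chord slope, the estimator has a simple form:

$$\hat\theta_2=\frac2N\sum_{i=1}^N\Big\{Y_i\,H\hat p_{X_i}(T_i)-H\hat q_{X_i}(T_i)-\langle\hat q_{X_i},H\hat p_{X_i}\rangle\Big\}. \tag{13}$$

Its coarsened analogue is a product of residuals. Let $A$ be the vector of bin indicators, and let $\mathbf p$ and $\mathbf q$ be fitted regressions of $A$ and $YA$ on $X$. Let $\mathbf H$ have zero diagonal and off-diagonal entries $1/(\bar t_k-\bar t_l)$. Since $A^\top\mathbf HA=0$, the discrete version of the term in braces equals $-(YA-\mathbf q)^\top\mathbf H(A-\mathbf p)$.

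The variance of the chord weights is also explicit. The identity $\int(Hp)^2p=\frac{\pi^2}3\int p^3$ underlies Voiculescu's free Fisher information [21], and it gives

$$E[\alpha(T)^2]=\frac{4\pi^2}{3}\,E[p(T\mid X)^2].$$

The corresponding quantity for the ACD is the ordinary Fisher information $E[\{\partial_t\log p(T\mid X)\}^2]$. The chord slope pays nothing extra for regions of low density or for jumps in the density.

**Practical guidance.** Estimator (13) can reuse the bin propensities $\hat p_k$ and bin regressions $\hat m_k$ of [13]. On the bin $[t_k,t_{k+1}]$ of length $\ell$, set $\hat p=\hat p_k/\ell$ and $\hat q=\hat m_k\hat p$. Then

$$H\hat p(t)=\sum_k\frac{\hat p_k}{\ell}\log\left|\frac{t-t_k}{t-t_{k+1}}\right|.$$

The bin width affects Theorem 3 only through $\varepsilon_p$ and $\varepsilon_q$. If a bound $V$ on the variation of $\mu'$ is available, widening a confidence interval for $\theta_\kappa$ by $V\delta(\kappa)$ on each side gives an interval for the ACD. The constant in Theorem 3 depends on $\kappa$, so the theorem does not cover kernels that change with $N$.

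## 5 Application to Categorical Covariates

We now dispense with nuisance rates. Let $X$ be categorical, as in the numerical example of [13]. We observe $m$ independent units from each of $J$ strata, so that $N=Jm$. Nothing links one stratum to another. This setting includes panels in which each user has an arbitrary dose-response function and contributes $m$ i.i.d. periods.

For $B\ge2$, let $\mathcal C(B)$ contain the strata with $Y\in[0,1]$, $p\le B$, $|\mu'|\le1$, and $\mu'$ of total variation at most one. The target is the ACD, $\bar\psi=J^{-1}\sum_j\psi(z_j)$.

**Theorem 4.** *For all $J,m\ge1$,*

$$\inf_{\hat\psi}\ \sup_{z_1,\dots,z_J\in\mathcal C(B)}\big\{E(\hat\psi-\bar\psi)^2\big\}^{1/2}\ \asymp\ N^{-1/4}+\frac1{m\min\{m,\ \log(e+N/m^4)\}},$$

*with constants that depend only on $B$. The lower bound already holds on $\mathcal C_0$.*

*Proof.* Put $\rho=N/m^4=J/m^3$.

*Upper bound.* For $m<8$, the estimator zero suffices, so let $m\ge8$. Sort the units in a stratum by dose, and define

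$$D_r=\sum_{i=1}^{m-r}\frac{Y_{(i+r)}-Y_{(i)}}{T_{(i+r)}-T_{(i)}}.$$

Let $\bar D_r=\sum_i\mu[T_{(i)},T_{(i+r)}]$ be its conditional mean given the doses, so that $|\bar D_r|\le m$.

Each denominator is at least $B^{-1}\{F(T_{(i+r)})-F(T_{(i)})\}$. The term in braces has a $\mathrm{Beta}(r,m+1-r)$ distribution. For $r\ge3$, its inverse second moment is $m(m-1)/\{(r-1)(r-2)\}$. Each outcome enters at most two terms of $D_r$, so

$$E(D_r-\bar D_r)^2\le3B^2m^3/r^2\qquad(r\ge3). \tag{14}$$

Suppose first that $\rho<1$, so that $1/m<N^{-1/4}$. Take $r=\max\{3,\lfloor mN^{-1/4}/2\rfloor\}$. Then $r\le m/2$ and $r/m\asymp N^{-1/4}$. Let $\hat\psi$ be the average of $D_r/(m-r)$ over strata.

If $\mu(t)=(t-a)_+$ and a fraction $y$ of the doses exceed $a$, then $\bar D_r/m$ lies between $(y-r/m)_+$ and $\min(y,1-r/m)$. By (5) and the decomposition of $\mu$ in Lemma 1, every stratum in $\mathcal C(B)$ satisfies

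$$\Big|\frac{\bar D_r}{m-r}-\frac1m\sum_{i=1}^m\mu'(T_i)\Big|\le\frac rm .$$

The mean of $\mu'(T_i)$ over all $N$ units is unbiased for $\bar\psi$ and has variance at most $1/N$. With (14), the error of $\hat\psi$ is therefore at most

$$\frac rm+\frac1{\sqrt N}+\frac{Cm}{r\sqrt N}\le CN^{-1/4}.$$

Now suppose that $\rho\ge1$. Take the kernel of Lemma 2 with

$$n=\max\Big\{1,\Big\lfloor\min\Big(\frac m4,\frac{\log\rho}{4\log C_0}\Big)\Big\rfloor\Big\}\asymp\min\{m,\log(e+\rho)\}.$$

Let $\hat\psi$ be the average over strata of $\sum_rw_rD_r$. Given that two units have doses $t<s$, the number of other doses between them is $\mathrm{Bin}(m-2,F(s)-F(t))$. Hence (6) gives

$$E\sum_rw_rD_r=\Theta_\kappa(z).$$

By Lemmas 1 and 2, the bias of $\hat\psi$ is at most $16/(nm)$. Because $w_1=w_2=0$, inequality (14) bounds the root second moment of $\sum_rw_rD_r$ by $CC_0^n\sqrt m$. The standard deviation of $\hat\psi$ is thus at most

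$$\frac{CC_0^n}{m\sqrt\rho}\le\frac{C}{m\rho^{1/4}}=CN^{-1/4}.$$

*Lower bound.* Draw the $J$ strata independently from $\Pi_+$ or $\Pi_-$ of Lemma 3. The two prior means of $\bar\psi$ differ by some $\Delta\ge\gamma/(Mk^2)$, and its prior standard deviations are at most $s=C(JM^3)^{-1/2}$. The divergence between the two laws of the data is at most

$$\mathcal K=CNM^{-4}\Pr\{\mathrm{Bin}(m-1,1/M)\ge k\}.$$

If $\mathcal K\le1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Any estimator then misses one of the two prior means by $\Delta/2$ with probability at least $1/4$ under the corresponding law. Its worst-case error is therefore at least $\Delta/4-s$. Consequently, the minimax error is at least $\gamma/(8Mk^2)$ whenever

$$\mathcal K\le1/2\qquad\text{and}\qquad JM\ge C_1k^4, \tag{15}$$

where $C_1$ is an absolute constant. Let $K\ge e^6$ be a sufficiently large absolute constant.

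First take $k=1$ and $M=\lceil KN^{1/4}\rceil$. Then $\mathcal K\le CK^{-4}$ and $JM\ge K$, so (15) holds. This gives the term $N^{-1/4}$, which dominates the other term when $\rho<1$.

For $\rho\ge1$, take

$$k=\min\{m,\lceil\log(e+\rho)\rceil\},\qquad M=\lceil Km/k\rceil.$$

If $k=m$, then $\mathcal K=0$. Otherwise $\rho\le e^k$, and the binomial probability is at most $\{em/(kM)\}^k\le(e/K)^k$. Hence

$$\mathcal K\le CK^{-4}\rho\,k^4(e/K)^k\le CK^{-4}k^4(e^2/K)^k\le CK^{-4}.$$

Since $k\le2\rho$ and $k\le m$, we also have $JM\ge K\rho m^4/k\ge Kk^4/2$. Thus (15) holds, and $1/(Mk^2)\ge1/\{(K+1)mk\}$ gives the second term. ∎

The rate has three regimes:

- For $J\le m^3$ it is $N^{-1/4}$, the same as with no covariates.
- For $m^3\le J\le e^m$ it is $1/\{m\log(e+J/m^3)\}$, so further strata help only logarithmically.
- For $J\ge e^m$ it is $m^{-2}$, and further strata do not improve it.

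The term $N^{-1/4}$ persists even if $p$ is known. Fixing $\tau=\sigma=\xi=1$ in the construction of Lemma 3 gives two strata with the same $p$. Their ACDs differ by order $1/M$, and the divergence for $N$ units is at most $CN/M^4$. Theorem 3 therefore has no analogue for the ACD.

The chord slope is much easier to estimate in the same model.

**Proposition 1.** *Let $m\ge2$, and suppose that $Y\in[0,1]$, $p\le B$ and $|\mu'|\le1$ in every stratum. Put $\ell=(Nm)^{-1/3}$, and average*

$$\frac{Y_i-Y_{i'}}{T_i-T_{i'}}\,\mathbf 1(|T_i-T_{i'}|>\ell)$$

*over all within-stratum pairs. This estimates $J^{-1}\sum_j\Theta_2(z_j)$ with root mean squared error at most $C\{N^{-1/2}+(Nm)^{-1/3}\}$, where $C$ depends only on $B$.*

*Proof.* The bias is at most $2B\ell$, and each summand has second moment at most $2B/\ell$. Given one unit, the conditional mean of a summand is $YH_\ell p(T)-H_\ell q(T)$. Its second moment is bounded uniformly in $\ell$. Hoeffding's variance formula for U-statistics therefore bounds the variance of the average by $C\{N^{-1}+(Nm\ell)^{-1}\}$. Substituting the value of $\ell$ gives the result. ∎

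Thus the chord slope is consistently estimable from strata of size two, and it is root-$N$ estimable once $m\ge J$. Neither statement needs positivity or any smoothness of $p$.

## 6 Conclusion

For continuous treatments with bounded densities on an interval, equal weighting of strata does not require inverse propensity weights. Among pairwise comparisons it singles out the chord slope, which has an efficient DML estimator under product-rate conditions and no positivity. When the causal derivative has bounded variation, comparisons of $m$ units reduce the distance to the ACD to order $m^{-2}$, and this order cannot be improved. The same comparisons give the exact minimax rate for the ACD in equal-sized strata.

The results have limits. The chord estimands generally differ from the ACD, by at most the amount in Lemma 1. Theorem 3 requires an accurate estimate of the conditional density, which is more than RORR requires. We also exclude atoms in the treatment distribution, so the zero-inflated application in [13] is not covered.
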